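\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{One Comparison Point: A Short Convergence Proof\\ for Dependency-Aware Parallel Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much work is needed to show that coordinate descent still converges when weakly correlated coordinates are updated together? The main theorem of the Petuum paper gives the rate $O\big(d/(P(1-\epsilon)t)\big)$ for $P$ parallel updates among $d$ coordinates, provided an interference parameter $\epsilon$ is below $1$. Earlier arguments first establish descent, and then either solve a nonlinear recursion or sum a series of errors. We give a shorter, self-contained proof with none of these stages. It uses the optimality of the update once, at a point part of the way toward a minimizer, and the resulting inequality telescopes to the rate. The proof covers all separable convex regularizers, random $P$ and the whole range $\epsilon<1$. It gives an explicit constant and needs no bound on the iterates.
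\end{abstract}

\section{Introduction}

Parallel coordinate descent can diverge when the coordinates updated together belong to correlated features. Bradley \emph{et al.}~\cite{shotgun} quantified this effect for their Shotgun algorithm through the spectral radius of the correlation matrix, and Scherrer \emph{et al.}~\cite{scherrer} reduced it by clustering the features. The scheduler $S_{RRP}$ of the Petuum platform of Xing \emph{et al.}~\cite{petuum} instead proposes coordinates at random and discards conflicting ones. Its convergence guarantee, Theorem~2 of~\cite{petuum}, is the principal theorem of that paper: Theorems~1 and~4 there are adapted from other work, and Theorem~3 is a companion statement. We call this guarantee the \emph{Petuum theorem}.

Several analyses bear on it. The original proof shows that the objective decreases in expectation and then refers to~\cite{shotgun}. It sketches the remainder only when $0$ is a subgradient of the regularizer, through a nonlinear recursion whose coefficient contains the random distance to the optimum. The analyses of Richt\'arik and Tak\'a\v{c}~\cite{rt} and of Tappenden \emph{et al.}~\cite{ttr}, the latter extending Lu and Xiao~\cite{luxiao}, are complete, but they shorten the step by the factor $1+\epsilon$, which Petuum does not do. The closest work is that of Salzo and Villa~\cite[Theorem~4.9]{sv}, whose $O(1/t)$ bound allows steps long enough to cover Petuum. Theirs is the simplest complete route that we know. It combines (1) monotonicity of the expected objective, (2) a distance inequality with an error term, (3) summability of those errors, and (4) a passage from a sum of objective gaps to the last gap.

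The rate is therefore known, and our contribution is a simpler proof. We compare the update with the point a fraction $\alpha$ of the way from the current iterate to a minimizer. When $\alpha\le 1-\epsilon$, this single comparison leaves no error term. When $1/\alpha$ grows linearly in time, it bounds the last iterate directly.

The ingredients have precedents. The expectation over the scheduled set is computed as in~\cite{shotgun,petuum}, and is an expected separable overapproximation in the sense of~\cite{rt}. Potentials that add a squared distance to a linearly weighted objective gap are surveyed by Bansal and Gupta~\cite{bg}, and Taylor and Bach~\cite[Theorem~16]{tb} use one for serial coordinate descent without a regularizer. Comparison with an intermediate point appears in Nesterov~\cite{nesterov} and, with the inverse-probability scaling of our Appendix~B, in Lee and Wright~\cite[Lemma~2]{lw}. In those two works it leaves a quadratic remainder, controlled by the radius of a sublevel set. We insert the point into the first-order optimality condition, which leaves no such remainder.

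\section{Preliminaries: On Updates and Schedules}

We first fix the algorithm and its hypotheses. The results are stated in \S3, tested on examples in \S4, and proved in the appendices. All norms without a subscript are Euclidean.

\subsection{Regularized Regression}

The goal is to minimize $F(w)=f(w)+r(w)$ over $\RR^d$. Here $r(w)=\sum_i r_i(w_i)$, with each $r_i$ proper, closed and convex. The loss $f$ is convex and differentiable, and for some $\beta>0$
\begin{equation}\label{eq:smooth}
f(w+u)\le f(w)+\nabla f(w)^\top u+\tfrac\beta2\|Xu\|^2\qquad\text{for all }w,u,
\end{equation}
where $X$ has unit columns $x_1,\dots,x_d$. As in~\cite{petuum}, a minimizer $w^\star$ is assumed to exist. We fix a starting point $w_0$ with $F(w_0)<\infty$, and write
\[
G(w)=F(w)-F(w^\star),\qquad D(w)=\tfrac\beta2\|w-w^\star\|^2 .
\]

\noindent{\bf Parallel update:} At the current point $w=w_t$, put
\begin{equation}\label{eq:update}
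\ell(u)=\nabla f(w)^\top u+r(w+u)-r(w),\qquad
h=\arg\min_{u\in\RR^d}\big\{\ell(u)+\tfrac\beta2\|u\|^2\big\}.
\end{equation}
The scheduler draws a set $S$ of coordinates, and $w_{t+1}=w+h_S$, where $h_S$ agrees with $h$ on $S$ and is zero elsewhere. The minimization separates over coordinates, so each $i\in S$ receives the value
\[
w_i+h_i=\arg\min_{y\in\RR}\ \tfrac\beta2\big[y-\big(w_i-\tfrac1\beta\nabla_i f(w)\big)\big]^2+r_i(y).
\]
This is exactly the update of~\cite{petuum}. Each $w_t$ takes finitely many values, all with finite objective, so every expectation below is a finite sum.

\subsection{The Scheduler}\label{sec:scheduler}

Fix $\theta\in(0,1)$, and call distinct coordinates $i,j$ \emph{compatible} if $|x_i^\top x_j|\le\theta$. Let $N$ be the number of ordered compatible pairs. Let $A$ be $X^\top X$ with its incompatible off-diagonal entries replaced by zero, and let $\rho$ be the spectral radius of $A$. Since $A$ is symmetric with unit diagonal, $\rho\ge1$.

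In the model of $S_{RRP}$ analyzed in~\cite{petuum}, each step draws a fresh independent copy of a random set $S$ of pairwise compatible coordinates. Its size $P=|S|$ may be random, with $\EE P>0$. All coordinates are equally likely to be selected, and so are all compatible pairs. By counting, the two probabilities are
\[
p=\Pr(i\in S)=\frac{\EE P}{d},\qquad q=\Pr(i,j\in S)=\frac{\EE[P(P-1)]}{N}.
\]
The condition on pairs is stated in~\cite{petuum}. The condition on single coordinates is used there in the first equality of the proof, and cannot simply be omitted (\S4). The interference parameter is
\begin{equation}\label{eq:eps}
\epsilon=\frac{q(\rho-1)}{p}=\frac{d\,(\EE P^2/\EE P-1)(\rho-1)}{N}\ \ge 0,
\end{equation}
with $q=\epsilon=0$ if $N=0$.

\section{Principles and Theory}

\subsection{Dependency-aware scheduling}

The following is the Petuum theorem with its constant made explicit.

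\begin{theorem}\label{thm:main}
{\bf Rate of $S_{RRP}$:} If $\epsilon<1$, then for every $t\ge1$,
\begin{equation}\label{eq:rate}
\EE[F(w_t)-F(w^\star)]\ \le\ \frac{G(w_0)+(1-\epsilon)D(w_0)}{1+p(1-\epsilon)t}.
\end{equation}
In particular, with $C=\frac12\|w_0-w^\star\|^2+\frac1\beta\big(F(w_0)-F(w^\star)\big)$,
\begin{equation}\label{eq:petuum}
\EE[F(w_t)-F(w^\star)]\ \le\ \frac{Cd\beta}{\EE P\,(1-\epsilon)}\cdot\frac1t .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:petuum} is the general form given in the appendix of~\cite{petuum}. The body of that paper states it for constant $P$, writing $B(B-1)\tau^2$ in place of $N$. At $\epsilon=0$, inequality~\eqref{eq:rate} coincides with the bound of~\cite[Theorem~3]{ttr}. Appendix~A contains the entire proof and relies on no cited result.

\subsection{Non-uniform selection}

An implemented dependency check will seldom select all coordinates equally often. Applied coordinate by coordinate, the same argument handles this case. The extension is not needed for Theorem~\ref{thm:main}, and rates of both kinds below are also obtained in~\cite{sv}.

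\begin{theorem}\label{thm:general}
{\bf Arbitrary selection probabilities:} Let the scheduled sets be independent copies of any random set $S$. Suppose that $p>0$ and $0\le\epsilon<1$ are numbers such that $p_i:=\Pr(i\in S)\ge p$ for all $i$, and
\begin{equation}\label{eq:eso}
\EE\|Xu_S\|^2\le(1+\epsilon)\sum_i p_iu_i^2\qquad\text{for all }u\in\RR^d.
\end{equation}
Then \eqref{eq:rate} holds. If also $G(w)\ge\frac\mu2\|w-w^\star\|^2$ for some $\mu>0$ and all $w$, then
\begin{equation}\label{eq:linear}
\EE\,G(w_t)\le C\beta\Big(1-\frac{p(1-\epsilon)\mu}{\mu+\beta}\Big)^t .
\end{equation}
\end{theorem}

For example, scan a uniformly random list of distinct coordinates, keep each one that is compatible with those already kept, and stop when $M$ are kept or the list ends. The first proposal is always kept, so $\min_i p_i\ge1/d$. The inequality $2|u_iu_j|\le u_i^2+u_j^2$ gives $\|Xu_S\|^2\le(1+(M-1)\theta)\|u_S\|^2$. Hence Theorem~\ref{thm:general} applies with $p=\min_i p_i$ and $\epsilon=(M-1)\theta$, whenever the latter is below $1$.

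Theorem~3 of~\cite{petuum} asserts that, for strongly convex $F$, the iterates of $S_{RRP}$ stay within $O(t^{-2})$ of the iterates $w_t'$ of an oracle that schedules only orthogonal features. Its printed bound contains the matrix $X^\top X$, and we do not try to reproduce that expression. The order of decay does follow from~\eqref{eq:linear}, if the oracle draws i.i.d.\ sets and reaches each coordinate with positive probability. Such an oracle satisfies~\eqref{eq:eso} with $\epsilon=0$, so
\[
\EE\|w_t-w_t'\|\le\sqrt{2\,\EE G(w_t)/\mu}+\sqrt{2\,\EE G(w'_t)/\mu}
\]
decays geometrically.

\section{Performance of the Bound}

Three examples, each with $\beta=1$ and $w^\star=0$, explain the form of Theorem~\ref{thm:main}. We write $e_i$ for the standard basis vectors.

\medskip\noindent{\bf The constant must account for the initial gap.}
In~\cite{petuum} the constant $C$ is unspecified and is called universal, but it has to depend on the starting point. Take $d=2$, $X=I$, $f=\frac12\|w\|^2$, $r=\lambda\|w\|_1$ and $w_0=e_1$, and update one uniformly random coordinate per step. Then $\epsilon=0$, and all iterates lie within distance $1$ of $w^\star$. Yet the expected gap after one step is $\frac14+\frac\lambda2$, which is unbounded in $\lambda$. Our $C$ depends on neither $t$ nor the scheduler.

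\medskip\noindent{\bf The factor $1/(1-\epsilon)$ is sharp.}
Take $d=2$, $x_1^\top x_2=\theta$, $f=\frac12\|Xw\|^2$, $r=0$, $S=\{1,2\}$ and $w_0=(e_1+e_2)/\sqrt2$. Then $\epsilon=\theta$, $C\le\frac32$ and $w_t=(-\theta)^tw_0$. Given $t$, choose $\theta=1-\frac1{4t}$. Bernoulli's inequality gives $G(w_t)=\frac{1+\theta}{2}\theta^{2t}\ge\frac14$, while the right side of~\eqref{eq:petuum} is at most $6$.

\medskip\noindent{\bf Uniformity over pairs alone is not enough.}
Take $x_1=e_1$, $x_2=e_2$, $x_3=(e_1+e_2+e_3)/\sqrt3$ and $\theta=\frac12$. The schedule $S=\{1,2\}$ is uniform over compatible pairs, and the last expression in~\eqref{eq:eps} is $0$. It never updates the third coordinate. With $f=\frac12\|Xw\|^2$, $r=0$ and $w_0=e_3$, the gap stays at least $\frac16$.

\appendix

\section{Proof of Theorem 1}

We use the first-order optimality condition for~\eqref{eq:update}:
\begin{equation}\label{eq:opt}
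\ell(h)+\beta h^\top(h-u)\le\ell(u)\qquad\text{for all }u.
\end{equation}
To verify it, compare $h$ with $h+s(u-h)$ in~\eqref{eq:update}, apply convexity of $\ell$, divide by $s$ and let $s\downarrow0$.

\paragraph{Theorem 1} If $\epsilon<1$, the iterates of $S_{RRP}$ satisfy \eqref{eq:rate} and \eqref{eq:petuum} for all $t\ge1$.

\paragraph{Proof of Theorem 1}
Condition on $w=w_t$, and put $z=w+h_S$ and $v=w^\star-w$. The vector $h$ does not depend on $S$, and $S$ contains only compatible pairs. So by~\eqref{eq:eps},
\[
\EE\|Xh_S\|^2=p\|h\|^2+q\,h^\top(A-I)h\le p(1+\epsilon)\|h\|^2 .
\]
Each coordinate is updated with probability $p$, and $r$ and $D$ are sums over coordinates. Together with~\eqref{eq:smooth}, this gives
\begin{align}
\EE G(z)-G(w)&\le p\big[\ell(h)+\tfrac\beta2(1+\epsilon)\|h\|^2\big],\label{eq:G}\\
\EE D(z)-D(w)&= p\big[\tfrac\beta2\|h\|^2-\beta h^\top v\big].\label{eq:D}
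\end{align}
Let $0<\alpha\le1-\epsilon$, and add $\alpha$ times \eqref{eq:D} to \eqref{eq:G}. Since $1+\epsilon+\alpha\le2$, the right side is at most $p$ times
\[
\ell(h)+\beta h^\top(h-\alpha v)\ \le\ \ell(\alpha v)\ \le\ \alpha\,\ell(v)\ \le\ -\alpha\,G(w).
\]
The first inequality is~\eqref{eq:opt}. The second holds because $\ell$ is convex, $\ell(0)=0$ and $\alpha\le1$. The third is convexity of $f$. Dividing by $\alpha$, we obtain
\begin{equation}\label{eq:step}
\EE\big[\tfrac1\alpha G(z)+D(z)\big]\le\big(\tfrac1\alpha-p\big)G(w)+D(w).
\end{equation}
Now set $a_t=\frac1{1-\epsilon}+pt$ and take $\alpha=1/a_{t+1}$. Then \eqref{eq:step} shows that $\EE[a_tG(w_t)+D(w_t)]$ is nonincreasing in $t$. As $D\ge0$,
\[
\EE G(w_t)\le\frac{a_0G(w_0)+D(w_0)}{a_t}=\frac{G(w_0)+(1-\epsilon)D(w_0)}{1+p(1-\epsilon)t},
\]
which is~\eqref{eq:rate}. The last numerator is at most $C\beta$, and $p=\EE P/d$, so \eqref{eq:petuum} follows. $\square$

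\medskip
The proof shows where the threshold $\epsilon<1$ comes from. Optimality of the update can absorb two copies of $\frac\beta2\|h\|^2$. Curvature and interference use $1+\epsilon$ of them, which leaves $1-\epsilon$ for the change in distance to the optimum.

\medskip\noindent{\bf Remark:} The paper~\cite{sv} proves much more than Theorem~\ref{thm:main}, so a fair comparison should first reduce its method to the present setting. From \eqref{eq:G} and \eqref{eq:D}, one applies \eqref{eq:opt} twice, at $u=0$ and at $u=v$, to get
\begin{align*}
\EE G(z)&\le G(w)-p(1-\epsilon)\tfrac\beta2\|h\|^2,\\
\EE[G(z)+D(z)]&\le(1-p)G(w)+D(w)+p\epsilon\tfrac\beta2\|h\|^2 .
\end{align*}
One then sums the first inequality to bound the total error in the second, sums the second to bound $\sum_t\EE G(w_t)$, and uses monotonicity to pass to the last iterate. Our inequality~\eqref{eq:step} is a consequence of these two, combined with weights $1-\alpha$ and $\alpha$. The simplification is that the choice $u=\alpha v$ reaches it directly. Neither inequality, neither series, nor monotonicity of the objective has to be established.

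\section{Proof of Theorem 2}

\paragraph{Theorem 2} If $p_i\ge p>0$ and \eqref{eq:eso} holds with $0\le\epsilon<1$, then \eqref{eq:rate} holds. If also $G(w)\ge\frac\mu2\|w-w^\star\|^2$ for all $w$, then \eqref{eq:linear} holds.

\paragraph{Proof of Theorem 2}
Keep $w,z,v,\alpha$ as in Appendix~A, and put
\[
\widetilde D(w)=\frac\beta2\sum_i\frac p{p_i}(w_i-w_i^\star)^2\le D(w),\qquad
\alpha_i=\frac{\alpha p}{p_i}\le1-\epsilon .
\]
Write $\ell(u)=\sum_i\ell_i(u_i)$, where each $\ell_i$ is convex with $\ell_i(0)=0$. The minimization~\eqref{eq:update} separates, so \eqref{eq:opt} holds for each $\ell_i$. By \eqref{eq:smooth} and \eqref{eq:eso},
\begin{align*}
\EE[G(z)+\alpha\widetilde D(z)]-G(w)-\alpha\widetilde D(w)
&\le\sum_ip_i\big[\ell_i(h_i)+\tfrac\beta2(1+\epsilon+\alpha_i)h_i^2-\beta\alpha_ih_iv_i\big]\\
&\le\sum_ip_i\,\ell_i(\alpha_iv_i)\ \le\ p\alpha\,\ell(v)\ \le\ -p\alpha\,G(w).
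\end{align*}
This is \eqref{eq:step} with $\widetilde D$ in place of $D$. The same weights $a_t$, together with $\widetilde D(w_0)\le D(w_0)$, give~\eqref{eq:rate}.

For \eqref{eq:linear}, fix $\alpha=1-\epsilon$ and let $V=G+\alpha\widetilde D$. The growth condition gives $V\le(1+\beta/\mu)G$, and therefore
\[
\EE V(z)\le V(w)-p\alpha\,G(w)\le\Big(1-\frac{p(1-\epsilon)\mu}{\mu+\beta}\Big)V(w).
\]
Iterating, and using $G\le V$ and $V(w_0)\le C\beta$, completes the proof. $\square$

\end{document}
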